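# A Short Proof of the Optimal Linear Quadratic Control Law for Finite-Rank Graphon Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Gao and Caines on the finite-horizon linear quadratic regulation (LQR) of graphon dynamical systems. The nodal states are scalar, the graphon has finite rank $d$, and the input operator and the non-negative cost operators are polynomials of the graphon. The theorem expresses the optimal control, in centralized and in localized form, through $d+1$ scalar Riccati equations. The proof uses an eigenbasis in which the initial state has at most $d+1$ non-zero coordinates. Existence, uniqueness and both control laws then follow from Parseval's identity and one scalar completion of squares, without infinite dimensional LQR theory. One further inequality removes the rank restriction from the centralized solution. An example illustrates the choice of basis.

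## I. Introduction

Power grids, communication systems and contact networks couple so many subsystems that their optimal controllers are usually computable only by exploiting structure. Structures that reduce the LQR problem to small problems include spatial invariance [1], mean-field coupling [2] and coupling through a single symmetric matrix [3].

Graphons [4] describe networks of arbitrary size together with their limits. Gao and Caines [5, Theorems 1 and 2] showed that $d+1$ scalar Riccati equations solve the LQR problem when the couplings are polynomials of a graphon of rank $d$ and the costs are non-negative. Their decomposition has since been developed for common invariant subspaces [6], mean field games [7] and systems with noise [8]. The proofs in [5], [6] separate a finite dimensional part from an auxiliary control problem which is still infinite dimensional. That problem is handled by LQR theory in Hilbert space [9] and by integrating local costs over a continuum of subsystems.

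This paper proves both theorems of [5], under the same assumptions, without the infinite dimensional auxiliary problem. The observation is that the part of the initial state orthogonal to the $d$ eigenfunctions, if non-zero, is itself an eigenfunction with eigenvalue zero. Once it is taken as the next basis vector, every remaining direction starts at rest and needs no control. The only control result required is the scalar regulator, which is proved in the Appendix.

### Notation

Let $H$ be the real space $L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and identity operator $\mathbb I$. A graphon is a bounded symmetric measurable function $\mathbf A:[0,1]^2\to\mathbb R$. The same letter stands for the self-adjoint operator $[\mathbf A\mathbf v](\gamma)=\int_0^1\mathbf A(\gamma,\eta)\mathbf v(\eta)\,d\eta$ on $H$. The horizon $T>0$ is finite, and $L^2([0,T];H)$ is identified with $L^2([0,T]\times[0,1])$.

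## II. System Model

Fix a graphon $\mathbf A$, a number $\alpha_0\in\mathbb R$ and a bounded operator $\mathbb B$ on $H$, and put $\mathbb A=\alpha_0\mathbb I+\mathbf A$. The system is
$$
\dot{\mathbf x}_t=\mathbb A\mathbf x_t+\mathbb B\mathbf u_t,\qquad t\in[0,T],
$$
with an arbitrary initial state $\mathbf x_0\in H$. A *control* is any $\mathbf u\in L^2([0,T];H)$. Its trajectory is the mild solution
$$
\mathbf x_t=e^{t\mathbb A}\mathbf x_0+\int_0^t e^{(t-s)\mathbb A}\,\mathbb B\mathbf u_s\,ds. \tag{1}
$$
The values $\mathbf x_t(\gamma)$ and $\mathbf u_t(\gamma)$ are the state and the input of subsystem $\gamma\in[0,1]$.

## III. Optimal Control Problem

### A. Control Objective

A control is *optimal* if it minimizes
$$
J(\mathbf u)=\int_0^T\big(\langle\mathbf x_t,\mathbf Q\mathbf x_t\rangle+\|\mathbf u_t\|^2\big)\,dt+\langle\mathbf x_T,\mathbf P_0\mathbf x_T\rangle \tag{2}
$$
subject to (1).

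### B. Assumptions

The hypotheses are those of [5].

**Assumption 1.** $\mathbf Q$ and $\mathbf P_0$ are self-adjoint and non-negative.

**Assumption 2.** There are orthonormal $\mathbf f_1,\dots,\mathbf f_d\in H$ and non-zero reals $\lambda_1,\dots,\lambda_d$ such that $\mathbf A(\gamma,\eta)=\sum_{\ell=1}^d\lambda_\ell\mathbf f_\ell(\gamma)\mathbf f_\ell(\eta)$.

**Assumption 3.** $\mathbb B=b(\mathbf A)$ for a real polynomial $b$.

**Assumption 4.** $\mathbf Q=q(\mathbf A)$ and $\mathbf P_0=z(\mathbf A)$ for real polynomials $q$ and $z$.

The constant terms of $b$, $q$ and $z$ are written $\beta_0$, $q_0$ and $z_0$.

## IV. Optimal Solutions via an Adapted Basis

The control laws are stated in terms of the coordinates
$$
\bar x^\ell_t=\langle\mathbf x_t,\mathbf f_\ell\rangle,\qquad \bar u^\ell_t=\langle\mathbf u_t,\mathbf f_\ell\rangle \tag{3}
$$
and the residuals
$$
\breve{\mathbf x}_t=\mathbf x_t-\sum_{\ell=1}^d\bar x^\ell_t\mathbf f_\ell,\qquad
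\breve{\mathbf u}_t=\mathbf u_t-\sum_{\ell=1}^d\bar u^\ell_t\mathbf f_\ell. \tag{4}
$$

### A. Scalar LQR Problems

For $\lambda,\xi\in\mathbb R$, let $S(\lambda,\xi)$ be the problem of minimizing, over $u\in L^2[0,T]$, the cost
$$
\int_0^T\big(q(\lambda)x_t^2+u_t^2\big)\,dt+z(\lambda)x_T^2,
\quad\text{where}\quad
\dot x_t=(\alpha_0+\lambda)x_t+b(\lambda)u_t,\quad x_0=\xi .
$$

**Lemma 1.** *If $q(\lambda)\ge0$ and $z(\lambda)\ge0$, then the Riccati equation*
$$
\dot\Pi^\lambda_t=2(\alpha_0+\lambda)\Pi^\lambda_t-b(\lambda)^2(\Pi^\lambda_t)^2+q(\lambda),\qquad \Pi^\lambda_0=z(\lambda), \tag{5}
$$
*has a unique solution on $[0,T]$, and $S(\lambda,\xi)$ has exactly one minimizer. A function $u$ is this minimizer if and only if*
$$
u_t=-b(\lambda)\,\Pi^\lambda_{T-t}\,x_t\quad\text{for almost every } t. \tag{6}
$$

*Proof.* This is the classical completion of squares, given in the Appendix. ∎

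### B. Centralized Optimal Solution

**Theorem 1** ([5, Theorem 1]). *Let **Assumptions 1–4** hold. Then the $d+1$ scalar Riccati solutions $L:=\Pi^0$ and $M^\ell:=\Pi^{\lambda_\ell}$, $1\le\ell\le d$, exist on $[0,T]$, and there is exactly one optimal control. A control $\mathbf u$ is optimal if and only if, for almost every $t$,*
$$
\mathbf u_t=-\beta_0L_{T-t}\,\breve{\mathbf x}_t-\sum_{\ell=1}^d b(\lambda_\ell)M^\ell_{T-t}\,\bar x^\ell_t\,\mathbf f_\ell. \tag{7}
$$

*Proof.* By the Gram–Schmidt process, extend $\mathbf f_1,\dots,\mathbf f_d$ to an orthonormal basis $(\mathbf f_\ell)_{\ell\ge1}$ of $H$ such that
$$
\mathbf x_0\in\operatorname{span}\{\mathbf f_1,\dots,\mathbf f_{d+1}\}. \tag{8}
$$
Put $\lambda_\ell=0$ for $\ell>d$, and use the notation (3) for all $\ell$. Then $\mathbf A\mathbf f_\ell=\lambda_\ell\mathbf f_\ell$ for all $\ell$. Since $q(\lambda_\ell)=\langle\mathbf f_\ell,\mathbf Q\mathbf f_\ell\rangle\ge0$ and $z(\lambda_\ell)=\langle\mathbf f_\ell,\mathbf P_0\mathbf f_\ell\rangle\ge0$, Lemma 1 applies to every $\lambda_\ell$. In particular $L$ and the $M^\ell$ exist.

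Every operator in (1) and (2) is diagonal in this basis. Hence, for any control $\mathbf u$, the $\ell$th coordinate of (1) says that $\bar x^\ell$ is the trajectory of $\bar u^\ell$ in the problem $S(\lambda_\ell,\bar x^\ell_0)$. Let $J^\ell$ be the cost of that problem. Parseval's identity and termwise integration of a non-negative series give
$$
J(\mathbf u)=\sum_{\ell\ge1}J^\ell(\bar u^\ell). \tag{9}
$$

Let $v^\ell$ be the unique minimizer of $J^\ell$. For $\ell>d+1$ the initial value $\bar x_0^\ell$ is zero by (8), so $v^\ell=0$. The finite sum
$$
\mathbf u^*_t=\sum_{\ell=1}^{d+1}v^\ell_t\,\mathbf f_\ell \tag{10}
$$
is therefore a control that minimizes every term of (9). It follows that $\mathbf u$ is optimal if and only if $\bar u^\ell=v^\ell$ for all $\ell$, that is, $\mathbf u=\mathbf u^*$. By Lemma 1 this is equivalent to
$$
\bar u^\ell_t=-b(\lambda_\ell)\,\Pi^{\lambda_\ell}_{T-t}\,\bar x^\ell_t\quad\text{for all }\ell\ge1\text{ and almost every }t, \tag{11}
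$$
which is (7) written in coordinates. ∎

The basis depends on $\mathbf x_0$, but the feedback (7) does not. In [5] the centralized gains are written as operators, which solve (5) with $q(\lambda)\mathbb I$ and $z(\lambda)\mathbb I$ in place of $q(\lambda)$ and $z(\lambda)$. These are the same gains: $L_t\mathbb I$ and $M^\ell_t\mathbb I$ solve those equations, and the solutions are unique because the right-hand sides are Lipschitz on bounded sets.

### C. Localized Optimal Solutions

Fix real-valued representatives of $\mathbf x_0,\mathbf f_1,\dots,\mathbf f_d$, so that (4) defines $\breve{\mathbf x}_0(\gamma)$ for every $\gamma$. The local problems assigned to subsystem $\gamma$ in [5] are
$$
S(\lambda_\ell,\bar x^\ell_0),\quad 1\le\ell\le d,\qquad\text{and}\qquad S(0,\breve{\mathbf x}_0(\gamma)).
$$

**Theorem 2** ([5, Theorem 2]). *Let **Assumptions 1–4** hold. Then the local problems are equivalent to the original problem: a control $\mathbf u$ is optimal if and only if $\bar u^\ell$ solves $S(\lambda_\ell,\bar x^\ell_0)$ for $1\le\ell\le d$ and $\breve{\mathbf u}(\gamma)$ solves $S(0,\breve{\mathbf x}_0(\gamma))$ for almost every $\gamma$. The optimal control and its trajectory have representatives which satisfy, for all $t$ and $\gamma$,*
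$$
\mathbf u_t(\gamma)=-\beta_0L_{T-t}\,\breve{\mathbf x}_t(\gamma)-\sum_{\ell=1}^d b(\lambda_\ell)M^\ell_{T-t}\,\bar x^\ell_t\,\mathbf f_\ell(\gamma). \tag{12}
$$

*Proof.* Let $(\varphi,\psi)$ be the optimal state and control of $S(0,1)$. The dynamics and the condition (6) are linear, so $(\xi\varphi,\xi\psi)$ is the optimal pair of $S(0,\xi)$ for every $\xi$. Take $\xi=\bar x^{d+1}_0$. Since $\breve{\mathbf x}_0=\bar x_0^{d+1}\mathbf f_{d+1}$, the control (10) and its trajectory have the residuals
$$
\breve{\mathbf u}^*_t=\psi_t\,\breve{\mathbf x}_0,\qquad \breve{\mathbf x}^*_t=\varphi_t\,\breve{\mathbf x}_0. \tag{13}
$$
Now take $\xi=\breve{\mathbf x}_0(\gamma)$. This shows that the values of (13) at $\gamma$ are the optimal control and state of $S(0,\breve{\mathbf x}_0(\gamma))$.

Thus the components $v^1,\dots,v^d$ and $\breve{\mathbf u}^*(\gamma)$ of $\mathbf u^*$ are the unique solutions of the local problems. By (4) a control is determined by its components, which proves the equivalence. Substituting the feedback (6) of each component into (4) gives (12). ∎

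## V. Optimal Solution for General Graphons

Every graphon defines a compact self-adjoint operator, so by the spectral theorem $H$ has an orthonormal basis $(\mathbf f_\ell)_{\ell\ge1}$ with $\mathbf A\mathbf f_\ell=\lambda_\ell\mathbf f_\ell$ [10, Chapter II]. The following extension is not needed for Theorems 1 and 2.

**Proposition 1.** *Let **Assumptions 1, 3 and 4** hold, and fix such a basis. Then there is exactly one optimal control, and it is characterized by (11).*

*Proof.* The identity (9) and the minimizers $v^\ell$ are obtained as in Theorem 1. Comparison with the zero control gives
$$
\sum_{\ell\ge1}\int_0^T(v^\ell_t)^2\,dt\le\sum_{\ell\ge1}J^\ell(v^\ell)\le\sum_{\ell\ge1}J^\ell(0)=J(0)<\infty .
$$
Hence the orthogonal series $\sum_{\ell\ge1}v^\ell\mathbf f_\ell$ converges in $L^2([0,T];H)$. Its sum is a control that minimizes every term of (9), and the proof of Theorem 1 concludes with this control in place of (10). ∎

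In general this solution involves infinitely many scalar Riccati equations. Infinite spectral sums also appear for a related stochastic problem in [11].

## VI. Discussion

Theorems 1 and 2 and the variables (3)–(4) are due to Gao and Caines [5], who attribute the idea of decoupling to Arabneydi and Mahajan (see [2]). Diagonalizing a quadratic control problem by an orthogonal transform is classical, and is done with the Fourier transform in [1]. Lemma 1 is textbook material [12]. The use of an invariant subspace that contains the initial vector is familiar from Krylov methods [13]. The contribution here is the proof obtained from the choice (8), which removes three steps of the earlier arguments.

1. *Separate treatment of the auxiliary system.* In [5], four lemmas and an appendix split the dynamics and the cost and establish equivalence. The cost splitting is shortened in [6], but the two kinds of subproblem remain. Here all directions are instances of one scalar problem, and the splitting is the identity (9).
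2. *LQR theory in Hilbert space.* In [5], existence, uniqueness and the centralized feedback are taken from [9]. Here the minimizer is the finite sum (10), and all three are read off from (9).
3. *Minimization under an integral over subsystems.* Both [5, Theorem 2] and [6, Proposition 4] write the auxiliary cost of an arbitrary control as an integral of local costs. This requires a pointwise reading of arbitrary $H$-valued trajectories. Here the only residual trajectory evaluated at a point is (13), a scalar function of time multiplied by one fixed function.

Another route is to check that a block diagonal operator solves the operator Riccati equation, as is done for games in [7]. That check is brief, but it yields optimality only through the operator LQR theorem or a repetition of its proof, and the local problems still need their own argument.

The framework of [6] also allows vector states and couplings without common eigenfunctions. Those models are not treated here.

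## VII. Example

Take the data of the example in [5]:
$$
\mathbf A(\gamma,\eta)=\cos2\pi(\gamma-\eta),\qquad \alpha_0=2,\qquad b(s)=1+\tfrac s2,\qquad q(s)=z(s)=(1-s)^2 .
$$
Here $d=2$, $\lambda_1=\lambda_2=\frac12$, $\mathbf f_1(\gamma)=\sqrt2\sin2\pi\gamma$ and $\mathbf f_2(\gamma)=\sqrt2\cos2\pi\gamma$.

Let $\mathbf x_0(\gamma)=\gamma$. The Fourier basis diagonalizes $\mathbf A$, but $\mathbf x_0$ has infinitely many non-zero Fourier coefficients. The adapted basis instead takes $\mathbf f_3$ proportional to
$$
\breve{\mathbf x}_0(\gamma)=\gamma+\tfrac1\pi\sin2\pi\gamma ,
$$
and the only non-zero coordinates are $\bar x^1_0=-\frac1{\sqrt2\,\pi}$ and $\bar x^3_0=\|\breve{\mathbf x}_0\|$. If $\psi$ and $\chi$ are the minimizers of $S(0,1)$ and $S(\frac12,1)$, then (10) reads
$$
\mathbf u^*_t(\gamma)=\psi_t\,\gamma+\frac{\psi_t-\chi_t}{\pi}\,\sin2\pi\gamma .
$$

## Appendix: Proof of Lemma 1

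*Proof.* Write $a=\alpha_0+\lambda$, and drop $\lambda$ from $b$, $q$, $z$ and $\Pi$. Equation (5) has a unique maximal solution. Read as $\dot\Pi=(2a-b^2\Pi)\Pi+q$ with $q,z\ge0$, it gives $\Pi_t\ge0$ for $t\ge0$ by variation of constants. The inequality $\dot\Pi\le2a\Pi+q$ bounds $\Pi$ from above on bounded time intervals. Hence the solution exists on all of $[0,T]$.

For any $u\in L^2[0,T]$ the trajectory $x$ is absolutely continuous, and (5) gives, almost everywhere,
$$
qx_t^2+u_t^2+\frac{d}{dt}\big(\Pi_{T-t}\,x_t^2\big)=\big(u_t+b\,\Pi_{T-t}\,x_t\big)^2 .
$$
Integrating over $[0,T]$ and using $\Pi_0=z$ shows that the cost of $u$ equals
$$
\Pi_T\,\xi^2+\int_0^T\big(u_t+b\,\Pi_{T-t}\,x_t\big)^2\,dt .
$$
The integral vanishes if and only if (6) holds. Exactly one $u$ satisfies (6), because the linear equation $\dot x_t=(a-b^2\Pi_{T-t})x_t$ has exactly one solution with $x_0=\xi$. ∎
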